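# Sharp Generalization Bounds Based on Centered Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the centered alignment of a learned kernel overstates the accuracy that can be reached with that kernel. For any $p$ base kernels and any non-negative combination selected from a sample of size $m$, we give an explicit predictor whose squared error is at most $\hat\sigma^2(1-\hat\rho)$ plus a remainder, where $\hat\rho$ is the alignment on that same sample and $\hat\sigma^2$ is the empirical variance of the labels. The labels are assumed bounded, but the kernels need not satisfy any boundedness, moment, margin or non-degeneracy condition. We determine the remainder up to absolute constants for all $m$ and $p$. Its order is $\sqrt{\log(ep)/m}$ up to about $\sqrt m$ kernels, then $(p/m^2)^{1/3}$ up to $m$ kernels, and $(\log^2(ep/m)/m)^{1/3}$ beyond. Thus, a learned alignment remains a valid guarantee exactly as long as $\log p=o(\sqrt m)$, whereas with signed weights it can fail for $p$ of order $m$. At the critical scale $\log p\sim\eta\sqrt m$, we show that the worst-case alignment with random labels converges to $2\eta/\sqrt{1+4\eta^2}$.

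## 1. Introduction

A criterion for choosing features is most useful when its value also indicates how well one will be able to predict. For kernel methods, a widely used criterion is the alignment between the kernel and the labels, introduced by Cristianini et al. (2001) and developed in centered form by Cortes, Mohri and Rostamizadeh (2012). The algorithm `alignf` of Cortes et al. maximizes the empirical centered alignment over the non-negative combinations of $p$ base kernels. Two of their results support this choice: a kernel with a large population alignment admits an accurate predictor, and the empirical alignment of a fixed kernel is close to its population value.

These results do not cover the number that the algorithm returns, which is an empirical alignment maximized over a cone. The concentration bound also depends on the ratio of an upper bound on the kernel to its centered second moment, and that ratio can be arbitrarily large. We therefore ask what the maximized alignment guarantees *by itself*. If `alignf` reports $0.9$, and nothing is known about the base kernels except their number, must there be an accurate predictor?

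Generalization bounds for learning kernels have been studied extensively. For convex combinations of bounded kernels, Rademacher bounds of order $\sqrt{\log p/m}$ are known (Cortes et al., 2010; Kakade et al., 2012; Maurer and Pontil, 2012), as are localized bounds (Kloft and Blanchard, 2011). The former are multiplied by the norm of the hypothesis and the radius of the data. For the predictor associated with a large alignment, that product can be of order $m^{1/4}$ even for normalized kernels, so that a direct application gives $(\log^2p/m)^{1/4}$. Two-stage methods have been analyzed through stability (Cortes et al., 2012) and for a hinge loss on pairs (Kumar et al., 2012; Kar, 2013), again with bounded kernels and constrained weights. The recent error bounds of Xiong et al. (2026) concern an unnormalized distance between two fixed kernels, under moment assumptions. We know of no earlier bound in terms of the learned alignment alone, and of no lower bound.

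This paper gives matching upper and lower bounds. With $n=\min(p,m)$, the amount by which a learned alignment can be optimistic is of order $\min(1,\varepsilon)$, where

$$
\varepsilon=\varepsilon_1+\varepsilon_2,\qquad
\varepsilon_1=\sqrt{\frac{\log(ep)}{m}},\qquad
\varepsilon_2=\left(\frac{n\log^2(ep/n)}{m^2}\right)^{1/3}. \tag{1}
$$

The cube root comes from a compensation described in Section 2. The training error of the Parzen window predictor is smaller than the value indicated by the alignment, by an amount $\Delta\ge0$. The complexity of that predictor can be large only if $\Delta$ is large, and it grows like $\Delta^{1/4}$. In Section 3, we show that the Parzen predictor itself can fail even when the alignment equals one, and we repair it by clipping the contribution of each base kernel. Section 4.1 proves the generalization bound for the resulting predictor. Section 4.2 shows that no other second stage has a smaller worst-case remainder, and that the sign constraint on the weights is needed. Section 4.3 gives the exact limit for random labels.

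Several ingredients come from earlier work. That a sign constraint can act as a regularizer was shown for least squares by Slawski and Hein (2013). Our upper bound uses offset Rademacher processes (Liang et al., 2015), sorted $L_1$ norms (Bogdan et al., 2015), truncation as in distribution-free regression (Györfi et al., 2002), and a form of cross-fitting (Chernozhukov et al., 2018) that appears only in the analysis. Our lower bounds select rank-one matrices by thresholding a Gaussian projection. Following Rothvoß (2014), Barak et al. (2017) used this device to reweight a distribution of rank-one matrices so that its mean is nearly of rank one. The scale $e^{\sqrt m}$ already appears in their work.

## 2. Alignment and optimism

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We write $t_+=\max(t,0)$ and $[t]_T=\max(-T,\min(t,T))$. For a real random variable $Z$, $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$.

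### 2.1 Alignment risk

Let $D$ be a distribution over $\mathcal X\times[-1,1]$, and let $S$ consist of $m\ge3$ independent draws $z_i=(x_i,y_i)$. The risk of a predictor is $R(h)=\mathrm E[(h(x)-y)^2]$, and $R^*$ is the Bayes risk. The base kernels $K_1,\dots,K_p$ are measurable positive definite symmetric (PDS) kernels fixed before $S$ is drawn. Their kernel matrices are $\mathbf K_k$.

With $\mathbf U=\mathbf I-\mathbf 1\mathbf 1^\top/m$, set

$$
\mathbf K_{k,c}=\mathbf U\mathbf K_k\mathbf U,\qquad
\mathbf K_{\mu,c}=\sum_k\mu_k\mathbf K_{k,c},\qquad
\mathbf y_c=\mathbf U\mathbf y.
$$

The labels have empirical mean $\bar y$ and empirical variance $\hat\sigma^2=\|\mathbf y_c\|^2/m\le1$.

**Definition 1 (Alignment risk).** The centered alignment and the *alignment risk* of $\mu$ are

$$
\hat\rho(\mu)=\frac{\mathbf y_c^\top\mathbf K_{\mu,c}\mathbf y_c}{\|\mathbf y_c\|^2\,\|\mathbf K_{\mu,c}\|_F},
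\qquad
\hat r(\mu)=\hat\sigma^2\big(1-\hat\rho(\mu)\big),
$$

with $\hat\rho(\mu)=0$ if the denominator vanishes. We write $\hat\rho^*=\max_{\mu\ge0}\hat\rho(\mu)$ and $\hat r^*=\hat\sigma^2(1-\hat\rho^*)$ for the values reached by `alignf`.

For a rank-one kernel $\phi(x)\phi(x')$, the alignment is the squared empirical correlation of $\phi$ and $y$. In that case,

$$
\hat r=\min_{a,b\in\mathbb R}\frac1m\sum_{i=1}^m\big(y_i-a-b\phi(x_i)\big)^2. \tag{2}
$$

### 2.2 Optimism

A *selection rule* is a measurable map $S\mapsto\mu(S)\ge0$. It may depend on $D$, so a bound valid for all rules plays the role of a bound uniform in $\mu$. Let $R^*(\mu)\ge R^*$ be the least risk of a predictor that uses only the selected kernels, that is, one measurable with respect to the functions $K_k(\cdot,x')$ with $\mu_k>0$ and $x'\in\mathcal X$.

**Definition 2 (Optimism).** The worst-case optimism of centered alignment is

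$$
\mathrm{Opt}(m,p)=\sup\ \mathrm E\big[\big(R^*(\mu(S))-\hat r(\mu(S))\big)_+\big],
$$

where the supremum is over all input spaces, distributions, families of $p$ base kernels and selection rules.

### 2.3 The slack in the alignment risk

The following lemma shows that a single quantity controls both the training error and the total size of the contributions of the base kernels.

**Lemma 3.** Let $\mathbf A_1,\dots,\mathbf A_p$ be positive semi-definite (PSD) $m\times m$ matrices whose sum $\mathbf A$ satisfies $\|\mathbf A\|_F=1$. Let $\|\mathbf v\|\le1$, $r=\mathbf v^\top\mathbf A\mathbf v$ and $\Delta=r-\|\mathbf A\mathbf v\|^2$. Then:

1. $\Delta\ge0$ and $\|\mathbf v-\mathbf A\mathbf v\|^2=\|\mathbf v\|^2-r-\Delta$.
2. For every set of indices $J$,
$$
\sum_{k\in J}\|\mathbf A_k\mathbf v\|\le1+\big(2\Delta\min(|J|,m)\big)^{1/4}.
$$

**Proof.** Let $\lambda\le1$ be the largest eigenvalue of $\mathbf A$. Since $\mathbf A^2\preceq\lambda\mathbf A$, we have $\Delta\ge r(1-\lambda)\ge0$. The identity follows by expanding the square.

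For the second statement, let $r_k=\mathbf v^\top\mathbf A_k\mathbf v$. Indices with $r_k=0$ have $\mathbf A_k\mathbf v=0$ and can be discarded. By the Cauchy–Schwarz inequality, $\mathbf A_k\mathbf v\mathbf v^\top\mathbf A_k/r_k\preceq\mathbf A_k$. The sum $\mathbf B$ of these rank-one matrices over $J$ thus satisfies $\mathbf B\preceq\mathbf A$ and has rank at most $j=\min(|J|,m)$. Its trace is at most the sum of the $j$ largest eigenvalues of $\mathbf A$, hence at most $\lambda+\sqrt{j(1-\lambda^2)}$. Therefore,

$$
\Big(\sum_{k\in J}\|\mathbf A_k\mathbf v\|\Big)^2
\le\Big(\sum_{k\in J}r_k\Big)\operatorname{Tr}\mathbf B
\le1+\sqrt{jr^2(1-\lambda^2)}\le1+\sqrt{2j\Delta}.
$$

Taking square roots completes the proof. ∎

The first statement is elementary and holds equally for Hilbert–Schmidt operators. Suppose that $\mathrm E[y]=0$ and $\mathrm E[y^2]=1$, and apply it to the integral operator of $K_c/\sqrt{\mathrm E[K_c^2]}$. It shows that the population predictor $h^*$ of Cortes et al. (2012, Section 4.2) has squared error, and hence classification error, at most $1-\rho$, where $\rho$ is the population alignment. The factors $2$ and $\Gamma$ in their existence theorems can thus be removed. This makes $\hat r$ the natural benchmark.

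## 3. Algorithm

This section describes a second stage that can follow any selection rule. It has no parameter and requires no optimization.

### 3.1 Clipped Parzen predictor

If $\mathbf K_{\mu,c}=0$, we predict $h_\mu=\bar y$. Otherwise, we rescale $\mu$ so that $\mathbf A=\mathbf K_{\mu,c}$ has Frobenius norm one, and write $\mathbf A_k=\mu_k\mathbf K_{k,c}$. For $\boldsymbol\alpha\perp\mathbf 1$, define

$$
g_k^{\boldsymbol\alpha}(x)=\mu_k\sum_{i=1}^m\alpha_i\Big[K_k(x,x_i)-\frac1m\sum_{j=1}^mK_k(x_j,x_i)\Big].
$$

The vector of values of this function on the sample is $\mathbf A_k\boldsymbol\alpha$. With $g_k=g_k^{\mathbf y_c}$, the centered Parzen window predictor is $\bar y+\sum_kg_k$.

**Definition 4 (Clipped Parzen predictor).** Let $b_k=\|\mathbf A_k\mathbf y_c\|+\|\mathbf A_k\|_F$, and let $j(k)$ be the rank of $b_k$ in decreasing order, with ties broken by index. Set $\ell_j=\log(ep/j)$ and $T_k=b_k/\sqrt{\ell_{j(k)}}$. The predictor is

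$$
h_\mu(x)=\Big[\bar y+\sum_{k=1}^p[g_k(x)]_{T_k}\Big]_1 .
$$

Clipping only the sum would not suffice, as the next example shows.

**Proposition 5.** For $p=m^2$, there are a classification problem and $p$ base kernels for which the following holds with probability $1-2^{1-m}$. Some $\mu\ge0$ has $\hat\rho(\mu)=1$, while the sign of $\bar y+\sum_kg_k$ has error at least $1-1/m$.

**Proof.** Let $x=(y,j)$, where $y$ is a uniform sign and $j$ is independent and uniform in $\{1,\dots,p\}$. Let $K_k(x,x')=\phi_k(x)\phi_k(x')$, with $\phi_k(y,j)=y$ for $j\ne k$ and $\phi_k(y,k)=-py$. Take $\mu$ uniform on the set $J$ of indices that do not occur in the sample.

Unless all labels are equal, $\hat\rho(\mu)=1$ and $\bar y+\sum_kg_k=|J|^{-1}\sum_{k\in J}\phi_k$. This has the wrong sign whenever $j\in J$, and $|J|/p\ge1-1/m$. ∎

### 3.2 Size of the clipping levels

For $T\in\mathbb R^p$, let $\|T\|_*=\sum_j\ell_j|T|_{(j)}$, where $|T|_{(1)}\ge\dots\ge|T|_{(p)}$ are the sorted absolute values. This is a norm, being the maximum of weighted $L_1$ norms over all orderings. From now on, $\Delta$ denotes the slack of Lemma 3 for $\mathbf v=\mathbf y_c/\sqrt m$. We then have

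$$
\|\mathbf y_c-\mathbf A\mathbf y_c\|^2=m\big(\hat r(\mu)-\Delta\big),
\qquad
\sum_k\|\mathbf A_k\|_F\le\operatorname{Tr}\mathbf A\le\sqrt m. \tag{3}
$$

**Lemma 6.** Let $Q=\sum_kb_k\sqrt{\ell_{j(k)}}$. Then $\|T\|_*\le2Q$ and $Q^4\le648\,m^4\varepsilon^3(\varepsilon+\Delta)$.

**Proof.** Renumber the kernels so that $j(k)=k$, and set $b_{p+1}=0$. Then $T=\sum_j(b_j-b_{j+1})t^{(j)}$, where $t^{(j)}_k=1_{k\le j}/\sqrt{\ell_k}\le1/\sqrt{\ell_j}$. Since $\sum_{i\le j}\ell_i=j\ell_j+\log(j^j/j!)\le2j\ell_j$,

$$
\|t^{(j)}\|_*\le2j\sqrt{\ell_j}\le2\sum_{k\le j}\sqrt{\ell_k}.
$$

The triangle inequality gives the first claim.

By Lemma 3 and (3), $\sum_{k\le j}b_k\le\sqrt m\,[2+(2\Delta\min(j,m))^{1/4}]$. The sequence $\ell_j$ is positive and decreasing, so summation by parts yields

$$
\frac Q{\sqrt m}\le2\sqrt{\ell_1}+(2\Delta)^{1/4}\sum_{j=1}^n\big(j^{1/4}-(j-1)^{1/4}\big)\sqrt{\ell_j}.
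$$

The last sum is at most $\int_0^n\sqrt{\log(ep/s)}\,d(s^{1/4})$. By Jensen's inequality, this is at most $n^{1/4}\sqrt{\ell_n+4}\le n^{1/4}\sqrt{5\ell_n}$. In view of (1), $Q\le m(2\varepsilon+3\varepsilon^{3/4}\Delta^{1/4})$. The second claim follows from $(a+b)^4\le8(a^4+b^4)$. ∎

## 4. Theoretical results

This section proves the upper bound on the risk of $h_\mu$, then the matching lower bound, and finally the limit for random labels.

### 4.1 Generalization bounds for learned alignments

We work with the Huber function, defined by $H(s)=s^2$ for $|s|\le2$ and $H(s)=4|s|-4$ otherwise. It is convex and $4$-Lipschitz, and for $|y|\le1$,

$$
([t]_1-y)^2\le H(t-y)\le(t-y)^2. \tag{4}
$$

We first treat sums of clipped *fixed* functions. Given measurable $G_1,\dots,G_p:\mathcal X\to\mathbb R$, let $\theta$ consist of $c_0\in[-1,1]$, $T\in\mathbb R_+^p$ and real numbers $a_k,a_k'$. Define

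$$
\psi_k=[a_kG_k+a_k']_1,\qquad
f_\theta=c_0+\sum_kT_k\psi_k,\qquad
V_\theta=\sum_kT_k\psi_k^2,
$$

and $L_\theta(x,y)=H(f_\theta(x)-y)$.

**Proposition 7.** Let $z_1,\dots,z_N$ be independent draws from $D$, let $B>0$, and set

$$
Z=\sup_\theta\Big\{N\,\mathrm E[L_\theta+24V_\theta]-\sum_{i=1}^N(L_\theta+72V_\theta)(z_i)-\frac{\|T\|_*^4}{B^3}\Big\}.
$$

Then $\|Z_+\|_q\le Cq^{4/3}(B+\sqrt N)$ for all $q\ge1$.

**Proof.** The supporting lemmas are in Appendix A. Let $L'_\theta=L_\theta-y^2$, $F_\theta=L'_\theta+48V_\theta$ and $P(T)=\|T\|_*^4/B^3$. Then $Z=\sum_i(\mathrm E[y^2]-y_i^2)+Z'$, where

$$
Z'=\sup_\theta\Big\{\sum_i\big(\mathrm EF_\theta-F_\theta(z_i)\big)-24\sum_i\big(\mathrm EV_\theta+V_\theta(x_i)\big)-P(T)\Big\}\ge0 .
$$

The first sum has $L_q$ norm at most $C\sqrt{qN}$.

In $Z'$, replace the expectations by a ghost sample, using Jensen's inequality. Exchanging a point with its ghost leaves the sum involving $V_\theta$ unchanged. Symmetrization with independent uniform signs $\xi_i$ therefore gives $\|Z'\|_q\le2\|Z_1\|_q+2\|Z_2\|_q$, where

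$$
\begin{aligned}
Z_1&=\sup_\theta\Big\{\sum_i\big(\xi_iL'_\theta(z_i)-12V_\theta(x_i)\big)-P(T)/4\Big\},\\
Z_2&=\sup_\theta\Big\{\sum_i\big(48\xi_iV_\theta(x_i)-12V_\theta(x_i)\big)-P(T)/4\Big\}.
\end{aligned}
$$

By Lemma 15, $\|Z_1\|_q$ does not decrease when $L'_\theta(z_i)$ is replaced with $4f_\theta(x_i)$. Let $Y_k\ge0$ be the variable of Lemma 16 for $G_k$. After this replacement, both suprema are at most

$$
4\Big|\sum_i\xi_i\Big|+\sup_{T\ge0}\Big\{48\sum_kT_kY_k-P(T)/4\Big\}. \tag{5}
$$

Let $W=p^{-1}\sum_ke^{Y_k/8}\ge1$. Lemma 16 gives $\mathrm EW\le C$, so $\bar Y=8(1+\log W)$ satisfies $\|\bar Y\|_q\le Cq$. The $j$th largest of the $Y_k$ is at most $8\log(pW/j)\le\ell_j\bar Y$. Hence $\sum_kT_kY_k\le\|T\|_*\bar Y$, and the supremum in (5) is at most

$$
\sup_{t\ge0}\Big\{48t\bar Y-\frac{t^4}{4B^3}\Big\}=\tfrac34B(48\bar Y)^{4/3}.
$$

Taking $L_q$ norms completes the proof. ∎

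The functions $g_k$ are not fixed, since they are built from the sample. To apply the proposition, we write each of them as an average of three functions. Up to an affine transformation, each of the three ignores one third of the sample.

**Theorem 8 (Alignment-based generalization bound).** For any distribution on $\mathcal X\times[-1,1]$, any $p$ PDS kernels, any selection rule $\mu=\mu(S)$ and any $q\ge1$,

$$
\big\|\big(R(h_\mu)-\hat r(\mu)\big)_+\big\|_q\le Cq^{4/3}\varepsilon .
$$

In particular, for any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R(h_\mu)\le\hat\sigma^2\big(1-\hat\rho(\mu)\big)+C\,\varepsilon\log^{4/3}\frac e\delta .
$$

**Proof.** When $\mathbf K_{\mu,c}=0$, the difference to be bounded is $R(\bar y)-\hat\sigma^2$. This is at most $|\mathrm E[y^2]-m^{-1}\sum_iy_i^2|+2|\mathrm E[y]-\bar y|$, whose $L_q$ norm is at most $C\sqrt{q/m}$. We now work on the complementary event. Sums over $k$ are restricted to $\mathbf A_k\neq0$, since the other terms of $h_\mu$ vanish.

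*Step 1: a random decomposition.* Divide $\{1,\dots,m\}$ into consecutive groups of three, the last one possibly shorter. Draw a uniform shift in $\mathbb Z_3$ for each group, independently of each other and of $S$. The color of $i$ is $i$ plus the shift of its group, modulo 3. The set $I_a$ of indices of color $a$ has size at least $(m-2)/3$.

Let $\omega^a_{ij}=0$ if $i$ or $j$ has color $a$. Otherwise, let $\omega^a_{ij}=1$ if their colors differ and $\omega^a_{ij}=1/2$ if they agree. Then $\sum_a\omega^a_{ij}=1$, and $\mathrm E\,\omega^a_{ij}=1/3$ by cyclic symmetry. Define

$$
\alpha^a_i=\frac3m\sum_{j=1}^m\omega^a_{ij}(y_i-y_j),\qquad
\mathbf d^a=\boldsymbol\alpha^a-\mathbf y_c .
$$

The vector $\boldsymbol\alpha^a$ is orthogonal to $\mathbf 1$, vanishes on $I_a$, and does not depend on the points indexed by $I_a$. Moreover, $\frac13\sum_a\boldsymbol\alpha^a=\mathbf y_c$ and $\mathrm E[\mathbf d^a\mid S]=0$.

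For $\mathbf w\in\mathbb R^m$,

$$
\mathbf w^\top\boldsymbol\alpha^a=\frac3m\sum_{i<j}\omega^a_{ij}(y_i-y_j)(w_i-w_j).
$$

Changing one shift changes this by at most the sum of $6(|w_i|+\|\mathbf w\|_1/m)$ over the group. The squares of these bounds sum to at most $432\|\mathbf w\|^2$. The exponential moment form of the bounded differences inequality (McDiarmid, 1989) gives $\mathrm E[e^{\mathbf w^\top\mathbf d^a}\mid S]\le e^{54\|\mathbf w\|^2}$. By Lemma 14, for any non-zero matrix $\mathbf M$ determined by $S$,

$$
\mathrm E\Big[\exp\Big(\frac{\|\mathbf M\mathbf d^a\|^2}{432\|\mathbf M\|_F^2}\Big)\,\Big|\,S\Big]\le\sqrt2. \tag{6}
$$

*Step 2: reduction to fixed functions.* Write $g_k^a=g_k^{\boldsymbol\alpha^a}$, so that $g_k=\frac13\sum_ag^a_k$. Set

$$
f=\bar y+\sum_k[g_k]_{T_k},\qquad
f^a=\bar y+\sum_k[g_k^a]_{T_k},\qquad
V^a=\sum_k\frac{[g^a_k]_{T_k}^2}{T_k},
$$

and $L^a=H(f^a-y)$. At a point where all three $|g_k^a|$ are at most $T_k$, we have $[g_k]_{T_k}=\frac13\sum_a[g^a_k]_{T_k}$. At any other point, the two sides differ by at most $2T_k\le2\sum_a[g_k^a]_{T_k}^2/T_k$. Thus $|f-\frac13\sum_af^a|\le2\sum_aV^a$ everywhere. By (4), convexity and the Lipschitz property,

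$$
R(h_\mu)\le\frac13\sum_a\mathrm E_{(x,y)}[L^a+24V^a].
$$

Condition on the shifts and on the points outside $I_a$. The functions $G_k=\sum_i\alpha_i^aK_k(\cdot,x_i)$ are then fixed, and the points in $I_a$ are independent draws from $D$. Each $g_k^a$ is an affine function of $G_k$, so $(f^a,V^a)=(f_\theta,V_\theta)$ for some $\theta$. This $\theta$ depends on the whole sample, which is allowed because Proposition 7 is uniform in $\theta$.

Let $Z^a$ be the variable of that proposition for $B=70m\varepsilon$. Since $3|I_a|\ge m-2$,

$$
(m-2)R(h_\mu)\le\sum_a\sum_{i\in I_a}(L^a+72V^a)(z_i)+\frac{3\|T\|_*^4}{B^3}+\sum_aZ^a_+ . \tag{7}
$$

*Step 3: the empirical terms.* On the sample, $g_k^a(x_i)=(\mathbf A_k\boldsymbol\alpha^a)_i$. Using $|t-[t]_T|\le t^2/(4T)$, the Lipschitz property and (4), we obtain

$$
(L^a+72V^a)(z_i)\le(\mathbf y_c-\mathbf A\mathbf y_c)_i^2+4|(\mathbf A\mathbf d^a)_i|+73\sum_k\frac{(\mathbf A_k\boldsymbol\alpha^a)_i^2}{T_k}.
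$$

By the definitions of $b_k$ and $T_k$,

$$
\frac{\|\mathbf A_k\boldsymbol\alpha^a\|^2}{T_k}\le2b_k\sqrt{\ell_{j(k)}}+2\sqrt{\ell_1}\,\frac{\|\mathbf A_k\mathbf d^a\|^2}{\|\mathbf A_k\|_F}.
$$

Substitute these bounds in (7), and use (3) and $\|T\|_*\le2Q$. This gives

$$
(m-2)R(h_\mu)\le m\big(\hat r(\mu)-\Delta\big)+438Q+\frac{48Q^4}{B^3}+\Xi, \tag{8}
$$

where

$$
\Xi=\sum_a\Big(Z_+^a+4\sqrt m\,\|\mathbf A\mathbf d^a\|+146\sqrt{\ell_1}\sum_k\frac{\|\mathbf A_k\mathbf d^a\|^2}{\|\mathbf A_k\|_F}\Big).
$$

By (6) and (3), conditionally on $S$, the inner sum over $k$ has $L_q$ norm at most $Cq\sum_k\|\mathbf A_k\|_F\le Cq\sqrt m$, and $\|\mathbf A\mathbf d^a\|$ has $L_q$ norm at most $C\sqrt q$. Together with Proposition 7 and $\sqrt{m\ell_1}\le m\varepsilon$, this shows that $\|\Xi\|_q\le Cq^{4/3}m\varepsilon$.

*Step 4: cancellation of the slack.* We have $Q\le B+Q^4/B^3$ and $486\cdot648<70^3$. Lemma 6 thus yields

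$$
438Q+\frac{48Q^4}{B^3}\le438B+\frac{486Q^4}{B^3}\le438B+m(\varepsilon+\Delta).
$$

The terms in $\Delta$ cancel in (8). Since $R(h_\mu)\le4$, we conclude that

$$
R(h_\mu)\le\hat r(\mu)+\frac8m+C\varepsilon+\frac\Xi m,
$$

which proves the moment bound. The last statement follows from Markov's inequality with $q=\log(e/\delta)$. ∎

The remainder does not depend on $\mu$, so `alignf` exactly minimizes this bound. For classification, we use the randomized rounding of Blum et al. (1994).

**Corollary 9 (Classification).** Let $y\in\{-1,+1\}$, and let $\varepsilon'=C\varepsilon\log^{4/3}(e/\delta)$. With probability at least $1-\delta$:

1. the sign of $h_\mu$ has error at most $\hat r(\mu)+\varepsilon'$;
2. the classifier that predicts $+1$ with probability $(1+h_\mu)^2/(2+2h_\mu^2)$ has error at most $\hat r(\mu)/2+\varepsilon'$.

**Proof.** At a point $(x,y)$, the two errors are respectively at most $1_{yh_\mu\le0}\le(y-h_\mu)^2$ and $(1-yh_\mu)^2/(2+2h_\mu^2)\le(y-h_\mu)^2/2$. Theorem 8 now applies. ∎

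### 4.2 Lower bounds on the optimism

The next lemma measures the alignment gained by keeping the features whose noise happens to point in a given direction.

**Lemma 10.** Let $\mathbf e,\mathbf w$ be orthonormal vectors and $\mathbf u$ a unit vector in $\mathbf 1^\perp\subset\mathbb R^m$. Let $\mathbf v_k=s\mathbf e+\mathbf g_k$ for $k\le p$, where $s\ge0$ and the $\mathbf g_k$ are independent standard Gaussian vectors in $\mathbf 1^\perp$. For $0<N\le p/2$ and a standard normal variable $\zeta$, define $t\ge0$, $\kappa$ and $\bar{\mathbf v}$ by

$$
\Pr[\zeta\ge t]=N/p,\qquad\kappa=\mathrm E[\zeta\mid\zeta\ge t],\qquad\bar{\mathbf v}=s\mathbf e+\kappa\mathbf w.
$$

The largest alignment $\hat\rho^*$ of a non-negative combination of the $\mathbf v_k\mathbf v_k^\top$ with $\mathbf u\mathbf u^\top$ satisfies

$$
\mathrm E[\hat\rho^{*2}]\ge\frac{(\mathbf u^\top\bar{\mathbf v})^4}{\|\bar{\mathbf v}\|^4+2\|\bar{\mathbf v}\|^2+m+C(\|\bar{\mathbf v}\|^4+m^2)/N}.
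$$

**Proof.** Let $\mathbf A$ be the sum of $\mathbf v_k\mathbf v_k^\top$ over the indices with $\mathbf w^\top\mathbf g_k\ge t$. Given that $k$ is selected, $\mathbf v_k$ has mean $\bar{\mathbf v}$ and covariance $\boldsymbol\Sigma\preceq\mathbf I$, because the variance along $\mathbf w$ is $1+t\kappa-\kappa^2\le1$. Its conditional fourth moment is at most $C(\|\bar{\mathbf v}\|^4+m^2)$. With $\mathbf M=\bar{\mathbf v}\bar{\mathbf v}^\top+\boldsymbol\Sigma$, independence gives

$$
\mathrm E\mathbf A=N\mathbf M,\qquad
\mathrm E\|\mathbf A\|_F^2\le N^2\|\mathbf M\|_F^2+CN(\|\bar{\mathbf v}\|^4+m^2).
$$

We also have $\mathbf u^\top\mathbf M\mathbf u\ge(\mathbf u^\top\bar{\mathbf v})^2$ and $\|\mathbf M\|_F^2\le\|\bar{\mathbf v}\|^4+2\|\bar{\mathbf v}\|^2+m$. Finally, $\mathbf u^\top\mathbf A\mathbf u\le\hat\rho^*\|\mathbf A\|_F$, so the Cauchy–Schwarz inequality gives $(\mathrm E\,\mathbf u^\top\mathbf A\mathbf u)^2\le\mathrm E[\hat\rho^{*2}]\,\mathrm E\|\mathbf A\|_F^2$. ∎

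By the usual Gaussian tail estimates, $\kappa^2$ is within constant factors of $\log(p/N)$, and $\kappa^2\sim2\log(p/N)$ as $p/N\to\infty$.

**Theorem 11 (Optimism of centered alignment).** For all $m\ge3$ and $p\ge1$,

$$
c\min(1,\varepsilon)\le\mathrm{Opt}(m,p)\le C\min(1,\varepsilon).
$$

Moreover, there are constants $m_0$ and $C_0$ such that, whenever $m\ge m_0$ and $p\ge C_0\sqrt m$, some classification problem with $p$ rank-one base kernels satisfies

$$
\mathrm E[(R^*-\hat r^*)_+]\ge c\min(1,\varepsilon_2). \tag{9}
$$

**Proof.** The upper bound follows from Theorem 8, since $R^*(\mu)\le\min(1,R(h_\mu))$. We prove the lower bound for $\varepsilon_1$ and $\varepsilon_2$ separately.

*The term $\varepsilon_1$.* Let $y$ be a uniform sign. Let $x=(\phi_1,\dots,\phi_p)$, where the $\phi_k$ are independently equal to $y$ or $0$, with probability $1/2$ each. Take $K_k(x,x')=\phi_k\phi_k'$.

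If $\mu$ is supported on a single index $k$, then $R^*(\mu)=1/2$. By (2), $\hat r(\mu)$ is at most the fraction of sample points with $\phi_k=0$. Hence $R^*(\mu)-\hat r(\mu)\ge X_k/(2m)$, where $X_1,\dots,X_p$ are independent sums of $m$ uniform signs.

Let $d=\min(m,\max(1,\lfloor\log_{11}p\rfloor))$, and split each sum into $d$ blocks of length at least $m/(2d)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of its length with probability at least $3/32>1/11$. Thus $\Pr[X_k\ge\sqrt{dm/8}]\ge11^{-d}\ge1/(11p)$. With constant probability, this event occurs for some $k$. Selecting the best $k$ gives $\mathrm{Opt}(m,p)\ge c\sqrt{d/m}\ge c\min(1,\varepsilon_1)$.

If $m<m_0$ or $p<C_0\sqrt m$, then $\min(1,\varepsilon_2)\le C\min(1,\varepsilon_1)$. It therefore remains to prove (9).

*The term $\varepsilon_2$.* We take $m_0\ge C_0^2$, so that $n\ge C_0\sqrt m$. We may also assume that $\varepsilon_2\le c_1$ for a small constant $c_1$. Indeed, for large $m_0$ this holds when $p\le m$. For larger $p$, we can use only the largest number of kernels for which it holds, which leaves $\varepsilon_2\ge c_1/2$, and let the remaining kernels be duplicates.

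Let $\tau$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $y=\tau$ if $\tau\ne0$, and let $y$ be a uniform sign otherwise. For a constant $C_1\ge1$ to be chosen, set $C_0=C_1^3$ and

$$
\nu=C_1\Big(\frac{\sqrt m}{n\sqrt{\ell_n}}\Big)^{1/3}\le1,\qquad
\phi_k=\nu\tau+\gamma_k,
$$

where the $\gamma_k$ are standard normal variables, independent of each other and of $(\tau,y)$. Take $x=(\tau,\phi_1,\dots,\phi_p)$ and $K_k(x,x')=\phi_k\phi'_k$. Then $R^*=1/2$.

Let $\boldsymbol\tau_c=\mathbf U\boldsymbol\tau$, and let $\vartheta$ be its angle with $\mathbf y_c$. Let $\mathcal E$ be the event that at most $m/2$ of the $\tau_i$ vanish and that

$$
\hat\sigma^2\ge\tfrac12,\qquad\|\boldsymbol\tau_c\|^2\ge m/4,\qquad\vartheta\in[\pi/6,\pi/3].
$$

The condition on the zeros has probability at least $1/2$. The other conditions have probability tending to one, by the law of large numbers. Thus $\Pr[\mathcal E]\ge1/4$ for $m\ge m_0$.

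On $\mathcal E$, identity (2) applied to $\tau$ gives $\hat\sigma^2\sin^2\vartheta\le1/2=R^*$. Consequently,

$$
(R^*-\hat r^*)_+\ge\hat\sigma^2(\hat\rho^*-\cos^2\vartheta)_+\ge\tfrac14\big(\hat\rho^{*2}-\cos^4\vartheta\big). \tag{10}
$$

Condition on values of $(\tau_i,y_i)_{i\le m}$ in $\mathcal E$. Set $\mathbf e=\boldsymbol\tau_c/\|\boldsymbol\tau_c\|$, and write

$$
\mathbf u=\mathbf y_c/\|\mathbf y_c\|=\mathbf e\cos\vartheta+\mathbf w\sin\vartheta.
$$

Apply Lemma 10 with $N=n/2$ and $s=\nu\|\boldsymbol\tau_c\|\in[\nu\sqrt m/2,\nu\sqrt m]$. Let $\beta=\arctan(\kappa/s)$, so that $\mathbf u^\top\bar{\mathbf v}=\|\bar{\mathbf v}\|\cos(\vartheta-\beta)$. Using $2\|\bar{\mathbf v}\|^2\le\|\bar{\mathbf v}\|^4/m+m$, $n\le m$ and $\|\bar{\mathbf v}\|\ge s$, we obtain

$$
\mathrm E[\hat\rho^{*2}]\ge\frac{\cos^4(\vartheta-\beta)}{1+C(1+m^2/s^4)/n}\ge\cos^4(\vartheta-\beta)-\frac C{n\nu^4}.
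$$

By the choice of $\nu$,

$$
\frac1{n\nu^4}=\frac{\varepsilon_2}{C_1^4},\qquad
\frac{\sqrt{\ell_n}}{\nu\sqrt m}=\frac{\varepsilon_2}{C_1}.
$$

Since $\kappa$ is of order $\sqrt{\ell_n}$, we have $c\varepsilon_2/C_1\le\beta\le\pi/12$ when $c_1$ is small. The derivative of $\cos^4$ is bounded above by a negative constant on $[\pi/12,\pi/3]$. Hence

$$
\mathrm E[\hat\rho^{*2}]-\cos^4\vartheta\ge\Big(\frac c{C_1}-\frac C{C_1^4}\Big)\varepsilon_2,
$$

where $c$ and $C$ do not depend on $C_1$. Choosing $C_1$ large and using (10) proves (9). ∎

The bound for $\varepsilon_1$ concerns predictors restricted to the selected kernels. In contrast, (9) concerns `alignf` itself and holds against every predictor. In both examples the least classification error is $1/4$, half of the least squared error, so the remainder in the second part of Corollary 9 is also of optimal order in $m$ and $p$.

Restricting the base kernels to be Gaussian would not reduce the optimism. The centered kernel matrix of $\exp(-\gamma(\phi-\phi')^2/2)$, divided by $\gamma$, converges to that of $\phi\phi'$ as $\gamma\to0$. By Fatou's lemma, both lower bounds persist for small enough $\gamma$.

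Cortes et al. (2012, Section 3.2.1) also solve the alignment maximization problem with signed weights. That solution tolerates far fewer kernels.

**Proposition 12 (Signed combinations).** Let $m\ge m_0$ and $p\ge3$. If $\hat\rho^*$ is instead maximized over all $\mu\in\mathbb R^p$, then some classification problem and base kernels satisfy $\mathrm E[(R^*-\hat r^*)_+]\ge c\min(1,p/m)$.

**Proof.** Keep $\tau$, $y$, $\gamma_k$ and $\mathcal E$ as above, and let $d=\min(m-2,\lfloor(p-1)/2\rfloor)$. Use the rank-one kernels of the features $\tau$ and $\tau\pm\gamma_k$ for $k\le d$, completed by duplicates.

On $\mathcal E$, the span of their centered matrices contains $\mathbf e\mathbf e^\top$. It also contains $\mathbf e\mathbf g^\top+\mathbf g\mathbf e^\top$ for all $\mathbf g$ in a uniformly random $d$-dimensional subspace of $\{\mathbf 1,\mathbf e\}^\perp$. Let $\boldsymbol\Pi$ be the projection on that subspace. Projecting $\mathbf u\mathbf u^\top$ on these matrices shows that

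$$
\hat\rho^{*2}\ge\cos^4\vartheta+2\cos^2\vartheta\sin^2\vartheta\,\|\boldsymbol\Pi\mathbf w\|^2\ge\cos^4\vartheta+\tfrac38\|\boldsymbol\Pi\mathbf w\|^2 .
$$

Since $\mathrm E\|\boldsymbol\Pi\mathbf w\|^2=d/(m-2)$, the claim follows from (10). ∎

### 4.3 Alignment with random labels

By Theorem 11, the optimism vanishes as $m\to\infty$ if and only if $\log p=o(\sqrt m)$. At the critical scale, the alignment that can be obtained from pure noise has an explicit limit.

**Theorem 13.** Let the labels be uniform signs independent of the inputs. Suppose that $m\to\infty$ and $\log p/\sqrt m\to\eta\in[0,\infty)$, and let $\rho_\eta=2\eta/\sqrt{1+4\eta^2}$. For any sequence of input distributions and base kernels, $(\hat\rho^*-\rho_\eta)_+\to0$ in probability. For standard Gaussian inputs in $\mathbb R^p$, with one linear kernel per coordinate, $\hat\rho^*\to\rho_\eta$ in probability.

**Proof.** Condition on the inputs and let $\lambda=(1-1/m)/2$. For each non-zero $\mathbf K_{k,c}$, Lemma 14 gives

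$$
\mathrm E\exp\big(\lambda\,\mathbf y^\top\mathbf K_{k,c}\mathbf y/\operatorname{Tr}\mathbf K_{k,c}\big)\le\sqrt m.
$$

By Markov's inequality and the union bound, with probability at least $1-1/\sqrt m$,

$$
\mathbf y_c^\top\mathbf K_{k,c}\mathbf y_c\le\lambda^{-1}\log(pm)\operatorname{Tr}\mathbf K_{k,c}\qquad\text{for all }k.
$$

This inequality extends by linearity to all non-negative combinations.

If $\hat\rho^*>0$, let $\mathbf A$ be a maximizing combination with $\|\mathbf A\|_F=1$. Since $\|\mathbf y_c\|^2/m\to1$ in probability, $\hat\rho^*\le(2\eta+o_P(1))\operatorname{Tr}\mathbf A/\sqrt m$. Computing the trace in an orthonormal basis containing $\mathbf y_c/\|\mathbf y_c\|$ gives $\operatorname{Tr}\mathbf A\le\hat\rho^*+\sqrt{m(1-\hat\rho^{*2})}$. Therefore,

$$
\hat\rho^*-2\eta\sqrt{1-\hat\rho^{*2}}\le o_P(1).
$$

As a function of $\hat\rho^*$, the left-hand side has slope at least one and vanishes at $\rho_\eta$. This proves the first statement.

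For the second, we may assume $\eta>0$. Condition on labels with $\mathbf y_c\ne0$, and apply Lemma 10 with $s=0$, $\mathbf w=\mathbf u=\mathbf y_c/\|\mathbf y_c\|$ and $N=m^2$. Then $\kappa^2\sim2\eta\sqrt m$, and

$$
\mathrm E[\hat\rho^{*2}]\ge\frac{\kappa^4}{\kappa^4+2\kappa^2+m+O(1)}\longrightarrow\rho_\eta^2 .
$$

Since $\hat\rho^*\in[0,1]$, this and the first statement imply convergence in probability. ∎

## 5. Conclusion

We showed that the centered alignment of a learned non-negative combination of kernels bounds the risk of an explicit predictor, whatever the base kernels, and we determined the worst-case remainder up to constants for every sample size and number of kernels. Alignment maximization can be used with $e^{o(\sqrt m)}$ base kernels, at the price of a cube-root rate once their number is well above $\sqrt m$.

The constants in our proofs are large, and we made no attempt to optimize them. The upper bound is for bounded labels and for the clipped Parzen predictor. Whether a similarly modified SVM or ridge regression second stage has the same guarantee remains open.

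## Appendix A. Lemmas supporting the proofs of Section 4

The first lemma is the standard Gaussian linearization of a quadratic form (see Hsu et al., 2012).

**Lemma 14.** Let $\boldsymbol\xi$ be a random vector with $\mathrm Ee^{\mathbf w^\top\boldsymbol\xi}\le e^{\|\mathbf w\|^2/2}$ for all $\mathbf w$, for example a vector of independent uniform signs. If $0\preceq\mathbf M\prec\mathbf I/2$, then

$$
\mathrm Ee^{\boldsymbol\xi^\top\mathbf M\boldsymbol\xi}\le\det(\mathbf I-2\mathbf M)^{-1/2}.
$$

The right-hand side is at most $(1-2\operatorname{Tr}\mathbf M)^{-1/2}$ when $\operatorname{Tr}\mathbf M<1/2$.

**Proof.** For an independent standard Gaussian vector $\mathbf g$,

$$
\mathrm Ee^{\boldsymbol\xi^\top\mathbf M\boldsymbol\xi}=\mathrm Ee^{\mathbf g^\top(2\mathbf M)^{1/2}\boldsymbol\xi}\le\mathrm Ee^{\mathbf g^\top\mathbf M\mathbf g}=\det(\mathbf I-2\mathbf M)^{-1/2}.
$$

The last statement follows from $\prod_i(1-t_i)\ge1-\sum_it_i$ for $t_i\in[0,1]$. ∎

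The next lemma is the contraction principle of Ledoux and Talagrand (1991), with an offset term.

**Lemma 15.** Let $\Phi$ be convex and non-decreasing, let $\varphi_1,\dots,\varphi_N$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let the $\xi_i$ be independent uniform signs. If the functions $o,t_1,\dots,t_N$ satisfy $\sup_\theta[o(\theta)+\sum_i|t_i(\theta)|]<\infty$, then

$$
\mathrm E\,\Phi\Big(\sup_\theta\Big[o(\theta)+\sum_i\xi_i\varphi_i(t_i(\theta))\Big]\Big)\le\mathrm E\,\Phi\Big(\sup_\theta\Big[o(\theta)+\sum_i\xi_it_i(\theta)\Big]\Big).
$$

**Proof.** By conditioning on the other signs and absorbing their terms in $o$, it suffices to treat $N=1$. Let $a_\pm=\sup[o\pm\varphi(t)]$ and $a'_\pm=\sup[o\pm t]$. Then

$$
a_++a_-\le\sup_{\theta,\theta'}\big[o(\theta)+o(\theta')+|t(\theta)-t(\theta')|\big]=a'_++a'_-,
$$

and $\max(a_+,a_-)\le\sup[o+|t|]=\max(a'_+,a'_-)$. The pair $(a_+,a_-)$ is thus weakly majorized by $(a'_+,a'_-)$. It follows that $\Phi(a_+)+\Phi(a_-)\le\Phi(a_+')+\Phi(a_-')$. ∎

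The last lemma holds for arbitrary function values, which is why no condition on the kernels is needed.

**Lemma 16.** Fix a function $G$ and points $x_1,\dots,x_N$. For independent uniform signs $\xi_i$, let

$$
Y=\max_{r\in\{1,2\}}\ \sup_{\psi=[aG+a']_1}\ \sum_{i=1}^N\Big(\xi_i\psi(x_i)^r-\tfrac14\psi(x_i)^2\Big),
$$

where $a$ and $a'$ range over $\mathbb R$. Then $Y\ge0$ and $\mathrm Ee^{Y/8}\le C$.

**Proof.** Taking $\psi=0$ shows that $Y\ge0$. Order the points by the values $G(x_i)$. For integers $s,t\ge0$ with $s+t\le N$, let $E_{s,t}$ be the space of vectors that are constant on the first $s$ coordinates, constant on the last $t$, and a polynomial of degree at most two in $G(x_i)$ on the others. Its dimension is at most five. Let $\boldsymbol\Pi_{s,t}$ be the orthogonal projection on it.

Each $\psi$ is a monotone function of $G$ that is affine except on an initial and a final segment, where it is constant with $|\psi|=1$. Thus, for some $(s,t)$, the vector $\mathbf w=(\psi(x_i)^r)_i$ lies in $E_{s,t}$ and $\sum_i\psi(x_i)^2\ge\max(\|\mathbf w\|^2,s+t)$. The sum in the definition of $Y$ is then at most

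$$
\boldsymbol\xi^\top\mathbf w-\frac{\|\mathbf w\|^2}8-\frac{s+t}8\le2\|\boldsymbol\Pi_{s,t}\boldsymbol\xi\|^2-\frac{s+t}8 .
$$

By Lemma 14 with $\mathbf M=\boldsymbol\Pi_{s,t}/4$, we obtain $\mathrm Ee^{Y/8}\le2^{5/2}\sum_{s,t\ge0}e^{-(s+t)/64}\le C$. ∎

## References

B. Barak, P. K. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9, 2015.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

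C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

C. Cortes, M. Mohri and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 13, 2012.

N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. In *NIPS*, 2001.

L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

S. M. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

P. Kar. Generalization guarantees for a binary classification framework for two-stage multiple kernel learning. arXiv:1302.0406, 2013.

M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. In *NIPS*, 2011.

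A. Kumar, A. Niculescu-Mizil, K. Kavukcuoglu and H. Daumé III. A binary classification framework for two-stage multiple kernel learning. In *ICML*, 2012.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

A. Maurer and M. Pontil. Structured sparsity and generalization. *JMLR*, 13, 2012.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 141, 1989.

T. Rothvoß. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv preprint, 2014.

M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 7, 2013.

S. Xiong, S. E. Harvey, J. Zavatone-Veth and A. H. Williams. Centered kernel distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.
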